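# The Limits of Noise: Stability of Langevin Dynamics at All Times, and Hardness from a Random Start

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noise lets gradient methods pass saddle points, and for orthogonal tensors this is enough to find a component. We ask what noise and time can achieve on harder landscapes, starting from a random point. We prove that perturbing a potential of size $B$ by at most $\delta$ changes the law of Langevin or Metropolis dynamics by $O(\delta\sqrt{1+B})$ in total variation, *at every time*. The bound involves no convexity, mixing time, Lipschitz constant or dimension, and it is sharp in this generality.

As a consequence, Langevin dynamics from a uniform start, at any fixed temperature or with annealing, needs time $\exp(d^{\Omega(1)})$ to find a component of a random order-$p$ tensor of rank $n\ge d^{2+\varepsilon}$. The same holds for tensor PCA with signal $\lambda\le d^{(p-3-\varepsilon)/2}$. For $p\ge6$ and $p\ge5$ respectively, these ranges reach polynomially far into the regime where efficient algorithms succeed.

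## 1 Introduction

Ge et al. (2015) showed that noisy gradient descent finds a local minimum of any strict-saddle function, and Levy (2016) obtained a faster rate by normalizing the gradient. Both papers apply their methods to orthogonal tensor decomposition, where every local optimum is global. Behind this work lies the hope that noisy local search from a random point also solves harder problems. The standard test cases are overcomplete tensors, which have more components than dimensions, and tensors observed in heavy noise.

It is difficult to prove that this hope fails. A bottleneck in the Gibbs measure shows that *some* starting point is bad. At low temperature, however, a random start is exponentially far from equilibrium, and the dynamics might cross the bottleneck before it settles. Tracking the dynamics directly, or comparing path laws by Girsanov's theorem, works only for a limited time.

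This paper gives a comparison that holds for all times. Running longer does not make a reversible dynamics more sensitive to a weak signal: its sensitivity is bounded by the energy available to it. We compare the dynamics with a copy from which one tensor component has been removed. The copy knows nothing about that component, so the original cannot find it either. To our knowledge, this gives the first superpolynomial lower bounds for low-temperature Langevin dynamics on these problems from a uniform start.

The tensor bounds are not expected to be sharp. At low temperature they miss the predicted signal threshold by a factor $\sqrt d$. For dense tensors of order four, they stop where the known efficient algorithms stop. We reach the predicted exponent at high temperature, and we obtain a low-temperature separation at every order $p\ge3$ for sparse tensors.

### 1.1 Related Work

Ge and Ma (2017) proved that a random overcomplete fourth-order tensor has no spurious local maxima above a level slightly higher than a random guess. They asked whether local search enters this region. Wu and Zhou (2023) showed that the power method needs polynomially many steps.

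The closest work is that of Ben Arous, Gheissari and Jagannath (2020) on tensor PCA. Langevin dynamics from a uniform start succeeds above $\lambda=d^{(p-2)/2}$. Their matching failure result starts from a Gibbs measure restricted to an equatorial band, which depends on the data. Spectral methods need only $\lambda\gg d^{(p-2)/4}$ (Richard and Montanari, 2014; Hopkins et al., 2015). Wei et al. (2026) and Das and Schramm (2026) improve on Langevin dynamics by averaging its trajectory, the latter together with annealing. Our result shows that the annealing schedules considered here do not suffice on their own when $p\ge5$. Chen, Sheehan and Zadik (2024) prove bottleneck bounds for sparse tensor PCA. For planted clique, Chen, Mossel and Zadik (2023) handle a natural starting point by a problem-specific argument.

Stability bounds for non-convex Langevin dynamics typically grow with time (Mou et al., 2018). Time-uniform bounds use convexity or a mixing constant (Chourasia et al., 2021; Farghly and Rebeschini, 2021; Altschuler and Talwar, 2022), and the latter can be exponential in $B$. Harel et al. (2025) bound the generalization gap at all times without mixing assumptions.

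The idea that dissipation limits the response to a change of rates comes from stochastic thermodynamics (Dechant and Sasa, 2020; Ptaszyński et al., 2024). Our proof follows a convex function along two heat flows, as in the Bellman function method (Carbonaro and Dragičević, 2020). Inequality (5) below is a relative of the analyticity theorem of Liskevich and Perelmuter (1995).

## 2 Setting and Assumptions

Our dynamics ascend a potential $U$, which is the objective divided by the temperature. We treat two kinds together.

**Langevin dynamics.** The state space is a compact Riemannian manifold without boundary, $\sigma$ is its normalized volume, and all functions are smooth. The generator is $L_U=\Delta+\langle\nabla U,\nabla\,\cdot\rangle$. This is noisy gradient ascent in continuous time.

**Metropolis dynamics.** The state space is finite, $\sigma$ is uniform, and $Q$ is a symmetric stochastic matrix. The chain jumps from $x$ to $y$ at rate $Q(x,y)\min\{1,e^{U(y)-U(x)}\}$.

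Both are reversible for the measure $e^U\sigma$, which we call the *mass*. The Dirichlet form $\mathcal E_U(\zeta,g)=-\int\zeta\,(L_Ug)\,e^Ud\sigma$ equals

$$\int c(x)\langle\nabla\zeta,\nabla g\rangle\,d\sigma\qquad\text{or}\qquad\frac12\sum_{x,y}\sigma(x)Q(x,y)\,c(x,y)\,(\zeta(y)-\zeta(x))(g(y)-g(x)).\tag{1}$$

The *conductance* is $c(x)=e^{U(x)}$ or $c(x,y)=\min\{e^{U(x)},e^{U(y)}\}$. If $\|V\|_\infty\le\delta$, then passing from $U$ to $U+V$ multiplies the mass and the conductance by factors in $[e^{-\delta},e^\delta]$.

We use three standard facts about a Markov semigroup $P_t$ that is reversible for a measure $\pi$. It carries the law $u\pi$ to $(P_tu)\pi$, it contracts $L^1(\pi)$, and $\min u\le P_tu\le\max u$.

We identify laws with their densities relative to $\sigma$. The Rényi divergence is $D_q(\nu\|\mu)=\frac1{q-1}\log\int\nu^q\mu^{1-q}d\sigma$. The Cauchy–Schwarz and Pinsker inequalities give

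$$\nu(E)^2\le e^{D_2(\nu\|\mu)}\mu(E),\qquad\|\nu-\mu\|_1^2\le2D_2(\nu\|\mu).\tag{2}$$

**Tensor models.** Fix $p\ge3$. On the unit sphere of $\mathbb R^d$ consider

$$f(x)=H(x)+w\sum_{i=1}^n\langle a_i,x\rangle^p .$$

- In *overcomplete decomposition*, $d\le n\le d^p$, the $a_i$ are independent $N(0,I_d)$ vectors, $H=0$, and $w=\sqrt{d/n}$.
- In *tensor PCA*, $n=1$, $a_1=\sqrt d\,v$ with $v$ uniform on the sphere, and $w=\lambda d^{1-p/2}$. The noise is $H(x)=\sqrt d\,\langle G,x^{\otimes p}\rangle$, where $G$ is independent of $v$ and has independent standard Gaussian entries.

This is the usual spin glass scaling, in which the noise fluctuates by order $\sqrt d$ at a fixed point. Low temperature means the potential $\beta f$ with $\beta$ a large constant.

**Notation.** We write $\operatorname{osc}u=\max u-\min u$. Constants $c,C$ are absolute, except in the tensor applications, where they may depend on $p$ and $\varepsilon$.

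## 3 The Annealed Dynamics and Main Results

Algorithm 1 lets the potential change over time. Its stages have exponentially distributed lengths with arbitrary means.

> **Algorithm 1 (Annealed dynamics).**
>
> **Input:** a probability density $e^{U_0}$, potentials $U_1,\dots,U_K$, and means $T_1,\dots,T_K>0$.
>
> Draw the starting point from $e^{U_0}\sigma$.
>
> **For** $j=1,\dots,K$: run $L_{U_j}$ for an independent exponential time of mean $T_j$.

**Theorem 1.** The following hold for both Langevin and Metropolis dynamics.

**(a)** Let $\mu_t$ and $\nu_t$ be the laws at time $t$ of the dynamics with potentials $U$ and $U+V$, both started from the density $e^{U_0}$. If $\|V\|_\infty\le\delta$ and $B=\|U-U_0\|_\infty$, then

$$\sup_{t\ge0}\|\nu_t-\mu_t\|_1\le C\delta\sqrt{1+B}.$$

**(b)** Let $\mu$ be the output law of Algorithm 1. Let $\nu$ be its output law when each $U_j$, $j\ge1$, is replaced by $U_j+V_j$ with $\|V_j\|_\infty\le\delta$. Put $B=\sum_{j=1}^K\|U_j-U_{j-1}\|_\infty$. Then for $2\le q\le1/(5\delta)$,

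$$D_q(\nu\|\mu)\le q\,\delta^2(B+2K).$$

At equilibrium the distance in (a) is $O(\delta)$. At intermediate times the factor $\sqrt B$ is necessary.

**Proposition 2.** For every large integer $D$ and every $\delta\in[1/D,1/10]$, there is a Metropolis instance of Theorem 1(a) with $B\le CD$ and $\sup_t\|\nu_t-\mu_t\|_1\ge c\min\{1,\delta\sqrt D\}$.

### 3.1 Tensor Problems

**Theorem 3.** Fix $p\ge3$ and $\varepsilon\in(0,1)$, put $\gamma=\varepsilon/(2p)$, and let $d$ be large. In either tensor model, run Algorithm 1 with Langevin dynamics, a uniform start, potentials $\beta_jf$, and $\sum_jT_j\le\exp(d^\gamma/10)$. Put $\beta_0=0$ and $\beta=\max\{1,\sum_j|\beta_j-\beta_{j-1}|\}$. Assume one of the following:

1. $K\le d$, $\beta\le d^p$, and $\beta^3w^2d\le d^{-\varepsilon}$.
2. $K=1$, $0\le\beta_1\le1/\log d$, and $w^2\le d^{-\varepsilon}$.

Then, with probability at least $1-\exp(-d^\gamma/10)$ over the tensor and the dynamics, the whole trajectory satisfies

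$$\max_i|\langle a_i,X_t\rangle|\le2d^{\gamma/2}.$$

When $K=1$, the same conclusion holds on the deterministic interval $0\le t\le\exp(d^\gamma/10)$.

Since $\|a_i\|\approx\sqrt d$, the trajectory stays nearly orthogonal to every component. The two conditions translate as follows.

| | Decomposition | Tensor PCA |
|---|---|---|
| Failure, including low temperature (case 1) | $n\ge\beta^3d^{2+\varepsilon}$ | $\lambda\le\beta^{-3/2}d^{(p-3-\varepsilon)/2}$ |
| Failure at high temperature (case 2) | $n\ge d^{1+\varepsilon}$ | $\lambda\le d^{(p-2-\varepsilon)/2}$ |
| Polynomial-time algorithms succeed | $n\le c\,d^{\lfloor p/2\rfloor}$ | $\lambda\ge d^{(p-2)/4+\varepsilon}$ |

For the decomposition algorithms see Bhaskara et al. (2014, 2019).

Normalization does not help when it rescales drift and noise together. Multiplying the generator by $1/\max\{1,\|\nabla f(x)\|\}$ slows the clock and leaves the paths unchanged, so the fixed-temperature conclusion still holds.

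For sparse tensors we obtain a separation at every order. For a $k$-element set $S\subset[d]$, put $x_S=\mathbf 1_S/\sqrt k$. Let $S^*$ be uniform, let $G$ be an independent standard Gaussian tensor, and define

$$f(S)=\sqrt k\,\big\langle G+\lambda x_{S^*}^{\otimes p},\,x_S^{\otimes p}\big\rangle .$$

Thresholding the diagonal of the tensor recovers $S^*$ once $\lambda\ge Ck^{p/2}\sqrt{\log d}$.

**Theorem 4.** Fix $p\ge3$ and $\varepsilon\in(0,1)$. Let $d^\varepsilon\le k\le\sqrt d/2$, $\beta\ge1$, $\beta^3\lambda^2\le k^{2p-2-\varepsilon}$, and $\ell=\lceil k^{\varepsilon/(4p)}\rceil$. Run Metropolis dynamics for $\beta f$ from a uniform set, with proposals that swap one element at random. With probability $1-O(2^{-\ell/2})$, we have $|S_t\cap S^*|<\ell$ for all $t\le2^{\ell/2}$.

### 3.2 Empirical Risk Minimization

**Corollary 5.** Let $R$ be an average of $N$ losses with values in $[0,1]$, and run either dynamics for $-\beta R$ from a uniform start. Replacing one loss changes the law at any time by at most $C\beta\sqrt{1+\beta}/N$ in total variation. At an exponential time of any mean, the two laws satisfy $D_q\le q\beta^2(\beta/2+2)/N^2$ for $2\le q\le N/(5\beta)$.

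This is Theorem 1 with $U=\beta(\frac12-R)$, $B\le\beta/2$ and $\delta=\beta/N$. Thus the stability and the Rényi privacy loss of the last iterate are polynomial in $\beta$ and independent of the running time, without convexity.

## 4 Analysis Overview

Fix $q\ge2$ with $q\delta\le1/5$, and set

$$\theta=\tfrac12q(q-1)\delta^2,\qquad\alpha=q+\theta,\qquad\Psi(g,h)=g^{\alpha}h^{1-q}\quad(g,h>0).$$

Then $\delta\le1/10$, $\theta\le1/50$, $\alpha\le1.01q$ and $\alpha-1\le1.02(q-1)$. Subscripts on $\Psi$ denote partial derivatives.

With $\theta=0$, the integral of $\Psi$ decreases when both arguments follow the *same* dynamics. The first lemma says that the small extra exponent preserves this when their conductances differ.

**Lemma 6.** The function $\Psi$ is convex. Let $\mathcal E'$ and $\mathcal E$ be forms as in (1) whose conductances have ratio in $[e^{-\delta},e^\delta]$. Then for all positive functions $g,h$,

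$$\mathcal E'\big(\Psi_1(g,h),g\big)+\mathcal E\big(\Psi_2(g,h),h\big)\ge0.\tag{3}$$

This settles the case of equal masses.

**Lemma 7.** Let $P'_t$ and $P_t$ be reversible for the same $\pi$, with forms as in Lemma 6. Let $u>0$ satisfy $\operatorname{osc}\log u\le\Lambda$. In the norm of $L^1(\pi)$,

$$\|P'_tu-P_tu\|\le\delta\sqrt{2\Lambda}\,\|u\|,\tag{4}$$

$$t\,\|\partial_tP_tu\|\le\sqrt{2\Lambda}\,\|u\|.\tag{5}$$

Over a stage of exponential length, the change of mass has only a second-order cost. Define

$$J(\nu,\mu;U)=\int\Psi(\nu e^{-U},\mu e^{-U})\,e^Ud\sigma=\int\nu^q\mu^{1-q}\,(\nu e^{-U})^\theta\,d\sigma .$$

**Lemma 8.** Start $L_{U+V}$ from a positive density $\nu$ and $L_U$ from a positive density $\mu$, where $\|V\|_\infty\le\delta$. Let $\nu^+$ and $\mu^+$ be the laws after an exponential time of mean $T$. Then $J(\nu^+,\mu^+;U)\le e^{2\theta}J(\nu,\mu;U)$.

*Proof sketch of Theorem 1.* In (b), each stage multiplies $J$ by at most $e^{2\theta}$. The changes of potential cost $e^{\theta B}$ in total, and removing the weight $(\nu e^{-U})^\theta$ at the end costs about the same. In (a), we rescale the speed of the perturbed dynamics by $e^V$, so that its mass equals the unperturbed mass and (4) applies. Inequality (5) then bounds the effect of the rescaling. The full proof is in Appendix A.

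## 5 Analysis

### 5.1 Changing the Conductance

*Proof of Lemma 6.* Put $b=q-1$. We have

$$\Psi_{11}=\frac{\alpha(\alpha-1)\Psi}{g^2},\qquad\Psi_{22}=\frac{b(b+1)\Psi}{h^2},\qquad\Psi_{12}=-\frac{\alpha b\,\Psi}{gh}.$$

For $\kappa=e^v$ with $|v|\le\delta$, consider the quadratic form

$$\mathcal Q_\kappa(y,z)=\kappa\Psi_{11}y^2+(1+\kappa)\Psi_{12}\,yz+\Psi_{22}z^2 .$$

It is nonnegative exactly when

$$(\alpha-1)(b+1)\ge\alpha b\,\frac{(1+\kappa)^2}{4\kappa}=\alpha b\,\big(1+\sinh^2(v/2)\big).$$

Since $(\alpha-1)(b+1)-\alpha b=\theta$, this condition reads $\theta\ge\alpha b\sinh^2(v/2)$. It holds because $\sinh^2(v/2)\le0.26\,\delta^2$ and $\alpha\le1.01q$. Taking $\kappa=1$ proves convexity.

Now let $\kappa$ be the local ratio of the two conductances. In the Langevin case, the integrand in (3) is $c(x)\sum_l\mathcal Q_\kappa(\partial_lg,\partial_lh)\ge0$, where the sum is over an orthonormal frame.

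In the Metropolis case, fix an edge and let $[\,\cdot\,]$ denote the increment across it. The edge contributes a nonnegative multiple of

$$\kappa[\Psi_1][g]+[\Psi_2][h]=\int_0^1\mathcal Q_\kappa([g],[h])\,ds\ge0 .$$

Here the coefficients of $\mathcal Q_\kappa$ are evaluated along the segment joining the two values of $(g,h)$. ∎

*Proof of Lemma 7.* By homogeneity assume $\|u\|=1$. Take $q=2$, so that $\theta=\delta^2$, and put $g=P'_tu$ and $h=P_tu$. The time derivative of $\int\Psi(g,h)d\pi$ is minus the left side of (3). Hence

$$(\min u)^\theta\int\frac{g^2}h\,d\pi\le\int\Psi(g,h)\,d\pi\le\int u^{1+\theta}d\pi\le(\max u)^\theta .$$

So $D_2(g\pi\|h\pi)\le\delta^2\Lambda$, and (2) gives (4). For (5), apply (4) to $P'_t=P_{e^\delta t}$, whose form is $e^\delta\mathcal E$. Divide by $\delta$ and let $\delta\to0$. ∎

### 5.2 Changing the Mass

*Proof of Lemma 8.* Let $\pi=e^U\sigma$, and put

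$$\hat g=\nu e^{-U},\qquad\hat h=\mu e^{-U},\qquad g=\nu^+e^{-U-V},\qquad h=\mu^+e^{-U}.$$

Averaging a semigroup over an exponential time gives its resolvent. Thus $h-TL_Uh=\hat h$ and $g-TL_{U+V}g=e^{-V}\hat g$. For every test function $\zeta$,

$$\int\zeta\,(\hat g-e^Vg)\,d\pi=T\mathcal E_{U+V}(\zeta,g),\qquad\int\zeta\,(\hat h-h)\,d\pi=T\mathcal E_U(\zeta,h).$$

Test the first identity with $\Psi_1=\Psi_1(g,h)$ and the second with $\Psi_2=\Psi_2(g,h)$. By Lemma 6,

$$\int\big[\Psi_1\cdot(\hat g-e^Vg)+\Psi_2\cdot(\hat h-h)\big]d\pi\ge0 .$$

This inequality no longer involves $T$. Combining it with the convexity of $\Psi$ and the identity $g\Psi_1=\alpha\Psi$, we get

$$J(\nu,\mu;U)\ge\int\big[\Psi+\Psi_1\cdot(\hat g-g)+\Psi_2\cdot(\hat h-h)\big]d\pi\ge\int\Psi(g,h)\big(1+\alpha(e^V-1)\big)d\pi .$$

Let $\omega(v)=\log(1+\alpha(e^v-1))$ for $|v|\le\delta$. The argument of the logarithm is at least $1-\alpha\delta\ge0.79$. We have $\omega(0)=0$, $\omega'(0)=\alpha$, and

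$$|\omega''(v)|=\frac{\alpha(\alpha-1)e^v}{(1+\alpha(e^v-1))^2}\le2q(q-1).$$

Therefore $\omega(v)\ge\alpha v-2\theta$, and

$$J(\nu,\mu;U)\ge e^{-2\theta}\int\Psi(e^Vg,h)\,d\pi=e^{-2\theta}J(\nu^+,\mu^+;U).\qquad∎$$

### 5.3 Tensor Problems

A component has a large effect on $f$ near its own direction, so we first truncate it. Put $M=d^{\gamma/2}$. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $[-2,2]$ and to $0$ outside $[-3,3]$. Define

$$\varphi(z)=z^p\chi(z/M),\qquad F=H+w\sum_i\varphi(\langle a_i,\cdot\rangle),\qquad F_i=F-w\,\varphi(\langle a_i,\cdot\rangle).$$

Then $F=f$ wherever $\max_i|\langle a_i,x\rangle|\le2M$, and $F_i$ is independent of $a_i$. In both cases of Theorem 3, $M^p=d^{\varepsilon/4}$ and $wM^p\le d^{-\varepsilon/4}$. The following estimate is proved in Appendix B.

**Lemma 9.** There is an event $\mathcal G$ of probability at least $1-e^{-d/4}$ on which every $\|a_i\|$ is at most $2\sqrt d$. On $\mathcal G$, the oscillation, gradient norm and Hessian norm of $F$ and of every $F_i$ are at most $Cd\sqrt{\log d}$ over the sphere.

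*Proof of Theorem 3.* Run the dynamics with $F$ in place of $f$. Let $\nu_j$ be its law after stage $j$, given the tensor. Let $\mu_j^i$ be the corresponding law for $F_i$.

**Step 1: one component has little influence.** We claim that on $\mathcal G$, for all $i,j$ and all measurable sets $E$,

$$\nu_j(E)^2\le2\mu_j^i(E).\tag{6}$$

In case 1, apply Theorem 1(b) to the first $j$ stages, with

$$U_0=0,\qquad U_l=\beta_l(F_i-\max F_i),\qquad V_l=\beta_lw\,\varphi(\langle a_i,\cdot\rangle).$$

We may take $\delta=\beta w(3M)^p=o(1)$, and Lemma 9 gives $B\le C\beta d\sqrt{\log d}$. Hence

$$D_2(\nu_j\|\mu^i_j)\le C\beta^3w^2d\,M^{2p}\sqrt{\log d}\le Cd^{-\varepsilon/2}\sqrt{\log d}.$$

Now (2) gives (6). Case 2 uses a standard curvature argument, given in Appendix B.

**Step 2: large correlations are rare.** Let $E_i=\{x:|\langle a_i,x\rangle|\ge M\}$. In both models a fixed point lies in $E_i$ with probability at most $2e^{-M^2/2}$. Since $\mu_j^i$ is independent of $a_i$, we have $\mathbb E\,\mu^i_j(E_i)\le2e^{-M^2/2}$. By (6) and Jensen's inequality,

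$$\mathbb E\big[\mathbf 1_{\mathcal G}\,\nu_j(E_i)\big]\le2e^{-M^2/4}.\tag{7}$$

**Step 3: from marginals to the trajectory.** Let

$$\psi(x)=\sum_i\big(1-\chi(2\langle a_i,x\rangle/M)\big).$$

This function is nonnegative, and it vanishes with its derivatives outside $\bigcup_iE_i$. It is at least $1$ on the set $Z=\{x:\max_i|\langle a_i,x\rangle|\ge3M/2\}$. On $\mathcal G$ we have $|L_{\beta_jF}\psi|\le d^C$.

Stage $j$ has exponential length, so its expected occupation measure is $T_j\nu_j$. Apply Itô's formula up to the first visit to $Z$ or the end of the run, whichever comes first. For a tensor in $\mathcal G$, this gives

$$\mathbb P(\text{the run visits }Z\mid\text{tensor})\le\int\psi\,d\sigma+d^C\sum_{j,i}T_j\,\nu_j(E_i).$$

By (7), the unconditional probability of a visit is at most

$$e^{-d/4}+2ne^{-M^2/2}+2nd^Ce^{M^2/10-M^2/4}\le e^{-M^2/8}.$$

The dynamics for $f$ and $F$ can be coupled to agree until $Z$ is visited. This proves the first assertion.

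For the second, take $T_1=e^{M^2/10}$. The stage lasts at least $T_1$ with probability $1/e$, independently of the path. So $Z$ is visited by time $T_1$ with probability at most $e^{1-M^2/8}\le e^{-M^2/10}$. ∎

*Proof of Theorem 4.* Take $U_0=0$ and

$$U(S)=\beta\sqrt k\,\langle G,x_S^{\otimes p}\rangle,\qquad V(S)=\beta\sqrt k\,\lambda\big(\min\{|S\cap S^*|,\ell\}/k\big)^p .$$

A swap changes the overlap by at most one. So the chains for $\beta f$ and $U+V$ can be coupled to agree until they reach $E=\{S:|S\cap S^*|\ge\ell\}$.

By a union bound, $B\le2\beta k\sqrt{\log d}$ with probability at least $1-2d^{-k}$. On this event, with $\delta=\beta\sqrt k\,\lambda(\ell/k)^p$, we have $\delta^2(B+2)\le Ck^{-\varepsilon/2}\sqrt{\log d}=o(1)$.

Put $T=2^{\ell/2}$ and use one stage of mean $T+1$. Theorem 1(b) and (2) give $\nu(E)^2\le2\mu(E)$. Since $\mu$ is independent of $S^*$,

$$\mathbb E\,\mu(E)\le\binom k\ell(k/d)^\ell\le4^{-\ell}.$$

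After reaching $E$, the chain stays put for one unit of time with probability at least $1/e$. Its expected time in $E$ during $[0,T+1]$ is at most $e(T+1)\nu(E)$. Hence it reaches $E$ by time $T$ with probability at most $e^2(T+1)\nu(E)$. Taking expectations, and adding $2d^{-k}$, gives $O(2^{-\ell/2})$. ∎

## 6 Discussion

Langevin and Metropolis dynamics can amplify a small change of potential by at most the square root of the available energy, however long they run. This is enough to show that they fail from a random start on tensor problems that are computationally easy.

Two questions remain open. The first is to remove the factor $d$ from case 1 of Theorem 3. This would settle dense fourth-order tensors of rank between $d$ and $d^2$ at low temperature. By Proposition 2, it cannot follow from a better version of Theorem 1 in the present generality.

The second concerns the dynamics that our method does not cover: noiseless gradient ascent, unadjusted discrete steps, and methods with vanishing noise such as Saddle-NGD. The proof needs both reversibility and a temperature that is not too small.

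## A Proof of Theorem 1

**Part (b).** Let $\nu_j$ and $\mu_j$ be the laws after stage $j$. Put $J_j=J(\nu_j,\mu_j;U_j)$ and $b_j=\|U_j-U_{j-1}\|_\infty$. Since $\nu_0=\mu_0=e^{U_0}$, we have $J_0=1$. Lemma 8 and the second formula for $J$ give

$$J_j\le e^{2\theta}J(\nu_{j-1},\mu_{j-1};U_j)\le e^{\theta(2+b_j)}J_{j-1}.$$

Thus $J_K\le e^{\theta(2K+B)}$.

During stage $j$, the minimum of the perturbed density relative to $e^{U_j+V_j}$ does not decrease. Hence

$$\min(\nu_je^{-U_j})\ge e^{-2\delta-b_j}\min(\nu_{j-1}e^{-U_{j-1}}),$$

and so $\nu_Ke^{-U_K}\ge e^{-B-2\delta K}$ everywhere. Combining the two bounds,

$$\log\int\nu_K^q\mu_K^{1-q}\,d\sigma\le2\theta\,(B+K+\delta K)\le q(q-1)\delta^2(B+2K).$$

**Part (a).** We may assume $0<\delta\le1/10$. All norms below are those of $L^1(\pi)$ with $\pi=e^U\sigma$. Put

$$h_t=\mu_te^{-U},\qquad g_t=\nu_te^{-U-V},\qquad m=1-e^V,\qquad\Lambda=2B+3 .$$

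Then $|m|\le2\delta$, $\|g_t\|\le2$, and $\operatorname{osc}\log g_t\le2B+2\delta$.

Let $\tilde P_t$ be the semigroup generated by $\tilde L=e^VL_{U+V}$. It is reversible for $\pi$ and has form $\mathcal E_{U+V}$. We have

$$\|\nu_t-\mu_t\|_1=\|e^Vg_t-h_t\|\le\|mg_t\|+\|g_t-\tilde P_tg_0\|+\|g_0-h_0\|+\|\tilde P_th_0-h_t\| .$$

The first and third terms are $O(\delta)$. The fourth is $O(\delta\sqrt\Lambda)$ by (4). For the second, note that $\partial_tg-\tilde Lg=m\,\partial_tg$, so

$$g_t-\tilde P_tg_0=\int_0^t\tilde P_{t-s}(m\,\partial_sg_s)\,ds .$$

Inequality (5), applied to the semigroup of $L_{U+V}$ with its mass $e^V\pi$, gives $\|\partial_sg_s\|\le C\sqrt\Lambda/s$. So the integral over $[t/2,t]$ has norm $O(\delta\sqrt\Lambda)$.

On $[0,t/2]$, integration by parts turns the integral into

$$\Big[\tilde P_{t-s}(mg_s)\Big]_{s=0}^{t/2}+\int_0^{t/2}\tilde L\tilde P_{t-s}(mg_s)\,ds .$$

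The boundary terms are $O(\delta)$. Write $mg_s=(m+4\delta)g_s-4\delta g_s$. Both functions on the right are positive, have norm $O(\delta)$, and have logarithm of oscillation at most $\Lambda$. By (5) for $\tilde P$, the last integrand has norm at most $C\delta\sqrt\Lambda/(t-s)$. Its integral is $O(\delta\sqrt\Lambda)$. ∎

## B Omitted Proofs from Section 5.3

### B.1 Proof of Lemma 9

For orthonormal $x,u$, the second derivative of $\varphi(\langle a_i,\cdot\rangle)$ along the great circle through $x$ in direction $u$ is

$$\xi_i=\varphi''(z)y^2-z\varphi'(z),\qquad z=\langle a_i,x\rangle,\quad y=\langle a_i,u\rangle .$$

It satisfies $|\xi_i|\le C\min\{1+|z|,M\}^p(1+y^2)$. Except with probability $ne^{-d/2}$, all $\|a_i\|$ are at most $2\sqrt d$. On this event each single term $w\varphi(\langle a_i,\cdot\rangle)$ has Hessian norm at most $CwM^pd\le Cd$. It therefore suffices to bound the Hessian of $F$ for decomposition, and the Hessian of $H$ for tensor PCA.

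For decomposition, $z$ and $y$ are independent standard Gaussians. Gaussian integration by parts gives $\mathbb E\xi_i=0$, and $\mathbb E|\xi_i|^r\le r!\,C^rM^{p(r-2)}$ for $r\ge2$. By Bernstein's inequality, with probability at least $1-2e^{-s}$,

$$w\Big|\sum_i\xi_i\Big|\le C\big(\sqrt{ds}+wM^ps\big).$$

For tensor PCA, the second derivative of $H$ is a centered Gaussian of variance $O(d)$, so the same bound holds. Also $\|G\|_F\le d^p$ except with probability $e^{-d}$.

On these norm events the second derivative is $d^{O(1)}$-Lipschitz in $(x,u)$. Take a polynomially fine net of orthonormal pairs, of size $e^{O(d\log d)}$, and let $s$ be a large multiple of $d\log d$. A union bound gives the Hessian bound $Cd\sqrt{\log d}$. The gradient and oscillation bounds follow by integrating along geodesics from a maximizer. ∎

### B.2 Proof of (6) at High Temperature

This argument is a $\chi^2$ version of that of Chourasia et al. (2021). Put $U=\beta_1F_i$ and $V=\beta_1w\varphi(\langle a_i,\cdot\rangle)$. Let $\mu_t$ and $\nu_t$ be the laws for $U$ and $U+V$ from the uniform start. On $\mathcal G$,

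$$\mathrm{Ric}-\mathrm{Hess}\,U\succeq d-2-Cd/\sqrt{\log d}\ge\rho:=d/2,\qquad\|\nabla V\|_\infty^2\le\rho/2 .$$

Under this curvature bound, the semigroup of $L_U$ satisfies (Bakry et al., 2014, Theorem 4.7.2)

$$|\nabla P_t\zeta|^2\le e^{-2\rho t}P_t|\nabla\zeta|^2,\qquad P_t\zeta^2-(P_t\zeta)^2\le\frac{1-e^{-2\rho t}}\rho\,P_t|\nabla\zeta|^2 .$$

The uniform measure has spectral gap $d-1\ge\rho$. The law of total variance therefore gives $\rho\operatorname{Var}_{\mu_t}\zeta\le\int|\nabla\zeta|^2d\mu_t$ for all $t$.

Let $r=\nu_t/\mu_t$ and $y(t)=\int r^2d\mu_t$. The Fokker–Planck equations give

$$y'=-2\int|\nabla r|^2d\mu_t+2\int r\,\langle\nabla r,\nabla V\rangle\,d\mu_t\le-\int|\nabla r|^2d\mu_t+\frac\rho2y\le-\rho(y-1)+\frac\rho2y .$$

Since $y(0)=1$, we have $y(t)\le2$ for all $t$. By (2), $\nu_t(E)^2\le2\mu_t(E)$. Averaging over the exponential time and applying Jensen's inequality proves (6). ∎

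## C Proof of Proposition 2

The states are the vertices and edge midpoints of a complete binary tree of depth $D$. The matrix $Q$ proposes each neighbour with probability $1/3$ and otherwise holds. For $j<D$, set $U=j\log4$ on vertices of depth $j$, and $U=j\log4-1$ on the midpoints just below them. Set $U=AD$ on the leaves, where $A$ is a large constant. Let $V=\delta$ on midpoints of left edges, $V=-\delta$ on midpoints of right edges, and $V=0$ elsewhere. Start at the root with probability $1-e^{-D}$, and uniformly otherwise. Then $B=O(D)$.

In both chains every step toward the leaves has rate bounded below by a constant. So the mean time to reach a leaf is at most $C_0^D$, with $C_0$ independent of $A$. A leaf is left at rate at most $4^De^{-AD}$. Take $t=(eC_0)^D$ and $A$ large. With probability $1-O(e^{-D})$, the chain starts at the root and at time $t$ sits at the first leaf it reached.

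The law of that leaf is given by the unit electrical current from the root to the set of leaves (Lyons and Peres, 2016, Chapter 2). Without $V$, an edge below depth $j$ has resistance $r_j\propto4^{-j}$. With $V$, the left and right edges have resistances $r_je^{-\delta}$ and $r_je^{\delta}$. The two subtrees below them are identical networks, of resistance $R_j\le r_j$. So the $D$ turns on the path to the leaf are independent, and turn $j$ is left with probability

$$\frac12+\frac{r_j\sinh\delta}{2(r_j\cosh\delta+R_j)}\ge\frac12+\frac\delta5 .$$

Without $V$ the turns are fair. Counting left turns separates the two laws by $c\min\{1,\delta\sqrt D\}$ in total variation. Since $\delta\ge1/D$, this dominates the error $O(e^{-D})$. ∎
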